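# Iterated Posterior Widths Determine the Optimal Regret in Noise-Free Kernel Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider episodic reinforcement learning in an unknown deterministic system with horizon $H$. The only structural assumption is that the optimal action-value functions have bounded norm in a reproducing kernel Hilbert space (RKHS). The case $H=1$ is the noise-free Gaussian process (GP) bandit. For every kernel and every fixed $H$, we determine the minimax regret from a fixed initial state, up to factors polylogarithmic in the numbers of episodes and actions. The answer is the $H$-fold iterate of one scalar map, which extends the posterior standard deviation to observations known only up to a tolerance. For the squared exponential and Matérn kernels, we show that the known noise-free bandit rates, including constant cumulative regret, hold at every horizon with constants polynomial in $H$. Information gain does not explain this. For the worst kernel with Matérn-type information gain, the optimal simple regret exponent is exactly $\frac{\nu}{d}\big(\frac{2\nu}{2\nu+d}\big)^{H-1}$.

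## 1 Introduction

This paper concerns noise-free sequential decision making with RKHS models. Iwazaki (2025) proved that the GP upper confidence bound algorithm (GP-UCB) is nearly optimal in noise-free bandits, and that its cumulative regret is bounded for sufficiently smooth kernels. His main lemma converts a bound on the maximum information gain (MIG) into a bound on posterior standard deviations along any input sequence. He suggested that this conversion should carry over to many other decision problems and kernels.

Deterministic reinforcement learning (RL) is a demanding test of that suggestion. Although there is no noise, the learner never observes the optimal action-value function $Q^*$ before the last step. It can only bracket $Q^*$ using its own estimates at the next step, and interpolation may amplify the error $H$ times in succession. Finite-dimensional classes avoid this difficulty, because finitely many exact values identify the function (Wen and Van Roy, 2013). An infinite-dimensional RKHS does not. We determine how much amplification is unavoidable.

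**Contributions.**

- For every kernel and fixed horizon, we give nearly matching upper and lower bounds on cumulative and simple regret (Theorem 1). No regularity of the transitions, Bellman completeness, or action gap is assumed.
- For the squared exponential (SE) and Matérn kernels, we extend the rates of Iwazaki (2025) to every horizon and to arbitrary initial states (Theorem 2).
- We find the exact regret exponent that a polynomial bound on MIG can guarantee at horizon $H$ (Theorem 3). Two kernels with the same MIG exponent can have bounded and nearly linear regret, respectively.

**Related works.** Noise-free bandit lower bounds are due to Bull (2011) and Li and Scarlett (2024). Liu (2026) removed the logarithms from the GP-UCB bound at $\nu=d$.

For deterministic RL, Wen and Van Roy (2013) introduced optimistic constraint propagation. Our Algorithm 1 is essentially their method applied to an RKHS ball. Their bound, however, uses an eluder dimension defined by exact equalities, which is infinite here. Du et al. (2020) allow approximation error but need a positive action gap. Yang et al. (2019) work under Lipschitz conditions. The kernel RL results of Maran et al. (2024) and Hu and Simchi-Levi (2026) need a smoothing Bellman operator or smooth transition densities, which deterministic dynamics generally lack.

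Our lower bound builds on the hidden-action constructions of Weisz et al. (2021) and Wang et al. (2021) for linear $Q^*$ in noisy systems. Error amplification through core sets was studied by Zanette et al. (2019) and Lattimore et al. (2020). Maran and Szepesvári (2026) showed that, for kernel ridge regression, effective dimension does not determine this amplification. Our two widths are relatives of the star number (Hanneke and Yang, 2015) and the eluder dimension (Russo and Van Roy, 2013).

**Table 1.** Cumulative regret for fixed $H$. Here $p=\nu/d$ and $p_H=p\,(2p/(2p+1))^{H-1}$. The critical cases $p=1$ and $p_H=1$ are omitted.

| Result | Horizon | SE | Matérn | Worst kernel with Matérn-type MIG |
|---|---|---|---|---|
| Iwazaki (2025) | $1$ | $O(1)$ | $\tilde O(T^{1-p})$ or $O(1)$ | $O(1+T^{1-p})$ |
| **Our upper bounds** | any | $O(1)$ | $\tilde O(T^{1-p})$ or $O(1)$ | $O(1+T^{1-p_H})$ |
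| **Our lower bounds** | any | $\Omega(1)$ | $\Omega(1+T^{1-p})$ | $\Omega(1+T^{1-p_H})$ |

## 2 Preliminaries

**Noise-free RL problem.** Write $[n]=\{1,\dots,n\}$. A system has a state set $\mathcal S$, an action set $\mathcal A$, unknown transition maps $F_h:\mathcal S\times\mathcal A\to\mathcal S$, and unknown rewards $u_h:\mathcal S\times\mathcal A\to\mathbb R$, for $h\in[H]$. Episode $t$ starts at a state $s_1^t$. At step $h$, the learner chooses $a_h^t$ and observes $u_h(s_h^t,a_h^t)$ and $s_{h+1}^t=F_h(s_h^t,a_h^t)$. Set $V^*_{H+1}=0$ and

$$Q_h^*(s,a)=u_h(s,a)+V^*_{h+1}(F_h(s,a)),\qquad V_h^*(s)=\sup_a Q_h^*(s,a).$$

The gap of an action is $\Delta_h(s,a)=V_h^*(s)-Q^*_h(s,a)$. The regret of episode $t$ is

$$V_1^*(s_1^t)-\sum_{h=1}^H u_h(s_h^t,a_h^t)=\sum_{h=1}^H\Delta_h(s_h^t,a_h^t),\tag{1}$$

and $R_T$ is its sum over $t\in[T]$. When the initial state is fixed, the simple regret $r_T$ is the regret of a policy returned after $T$ episodes. Our algorithms return the action sequence with the highest observed total reward.

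**Regularity assumption.** Let $k$ be a positive definite kernel on a set $\mathcal X$, with $k(x,x)\le1$ and RKHS norm $\|\cdot\|_k$.

**Assumption 1.** The learner knows $k$, a bound $B>0$, feature maps $\phi_h:\mathcal S\times\mathcal A\to\mathcal X$, and prior means $m_h:\mathcal S\times\mathcal A\to\mathbb R$. For each $h$,

$$Q_h^*(s,a)=m_h(s,a)+f_h(\phi_h(s,a))\quad\text{for some } f_h \text{ with } \|f_h\|_k\le B.$$

The basic example is $\mathcal X=\mathcal S\times\mathcal A$, with $\phi_h$ the identity and $m_h=0$. To ensure that maxima over actions exist, we take either $\mathcal A$ finite, or $\mathcal A$ compact with $k$, $\phi_h(s,\cdot)$ and $m_h(s,\cdot)$ continuous.

**Kernel function and information gain.** The SE and Matérn kernels on $\mathbb R^d$ have the form $k(x,x')=\int e^{i\xi\cdot(x-x')}S(d\xi)$ for a probability measure $S$. For SE, $S=N(0,\ell^{-2}I)$. For Matérn with smoothness $\nu>0$, its density is proportional to $(2\nu/\ell^2+|\xi|^2)^{-\nu-d/2}$. The MIG is

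$$\gamma_n(\lambda^2)=\sup_{x_1,\dots,x_n}\tfrac12\ln\det\big(I+\lambda^{-2}[k(x_i,x_j)]_{i,j}\big).$$

For Matérn it is of order $(n/\lambda^2)^{d/(2\nu+d)}$, up to logarithms.

**Posterior width.** For a finite list $X$ of points and a tolerance $\delta\ge0$, define

$$w(x;X,\delta)=\sup\{g(x):\ \|g\|_k\le B,\ |g(x')|\le\delta\ \text{ for all }x'\in X\}.$$

At $\delta=0$ this equals $B\sigma(x;X)$, where $\sigma$ is the noise-free GP posterior standard deviation. The *leave-one-out width* and the *sequential width* are

$$\Psi_n(\delta)=\sup_{x_1,\dots,x_n}\min_{i\in[n]}w\big(x_i;(x_j)_{j\ne i},\delta\big),\qquad
\overline\Psi_n(\delta)=\sup_{x_1,\dots,x_n}\min_{i\in[n]}w\big(x_i;(x_j)_{j<i},\delta\big).$$

Their iterates start from $\psi_0(n)=\overline\psi_0(n)=0$ and are given by

$$\psi_{h+1}(n)=\Psi_n(\psi_h(n)),\qquad \overline\psi_{h+1}(n)=\overline\Psi_n(\overline\psi_h(n)).$$

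Both widths are nondecreasing in $\delta$ and nonincreasing in $n$, and $\Psi_n\le\overline\Psi_n\le B$. Hence the iterates are nondecreasing in $h$ and nonincreasing in $n$. Scaling $g$ shows that the iterates are proportional to $B$ and that

$$\Psi_n(c\delta)\ge c\,\Psi_n(\delta)\qquad(0\le c\le1).\tag{2}$$

**Confidence bounds from intervals.** Let $\mathcal D$ be a finite set of records $(s,a,I)$ for step $h$, where $I$ is an interval. Let $\mathcal G$ be the set of $g$ with $\|g\|_k\le B$ and $m_h(s,a)+g(\phi_h(s,a))\in I$ for every record. Define $\overline Q_h(s,a;\mathcal D)$ and $\underline Q_h(s,a;\mathcal D)$ as the supremum and infimum of $m_h(s,a)+g(\phi_h(s,a))$ over $g\in\mathcal G$.

Suppose that every recorded interval contains the corresponding value of $Q_h^*$. Let $X$ list the features of some records whose intervals have length at most $2\delta$. Then

$$\underline Q_h\le Q_h^*\le\overline Q_h,\qquad \overline Q_h(s,a)-\underline Q_h(s,a)\le 2\,w(\phi_h(s,a);X,\delta).\tag{3}$$

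The first part holds because $f_h\in\mathcal G$. For the second, if $g,g'\in\mathcal G$, then $(g-g')/2$ is admissible in the definition of $w$.

**Algorithm 1 (UCB with interval propagation).** Start with $\mathcal D_h=\emptyset$ for all $h$. In episode $t$:

1. Form $\overline Q_h^t$ and $\underline Q_h^t$ from $\mathcal D_h$. Both are $0$ for $h=H+1$.
2. For $h=1,\dots,H$, play $a_h^t\in\arg\max_a\overline Q_h^t(s_h^t,a)$ and call the observed reward $u_h^t$.
3. For each $h$, add to $\mathcal D_h$ the pair $(s_h^t,a_h^t)$ with the interval
$$\big[u_h^t+\underline Q^t_{h+1}(s^t_{h+1},a^t_{h+1}),\ u_h^t+\overline Q^t_{h+1}(s^t_{h+1},a^t_{h+1})\big].$$

For $H=1$, this is noise-free GP-UCB with the tightest valid confidence bound.

## 3 Regret Bounds for Noise-Free Kernel RL

Our main theorem shows that $\psi_H$ governs the regret for every kernel. For $T\ge2$, put

$$M_T=\max_{2\le n\le T}\ n\,\psi_H(n).$$

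**Theorem 1 (Minimax regret for every kernel).** Fix $k$, $B$, $H$ and $T\ge2$, and let the initial state be fixed.

(i) Suppose $|\mathcal A|=A<\infty$, and let $\Xi=[C(H+\ln(TA))]^{2H+8}$ for a suitable absolute constant $C$. Under Assumption 1, the randomized Algorithm 2 of Appendix A.1 satisfies
$$\mathbb E[R_T]\le\Xi\,(B+M_T).$$
With probability at least $1-1/T$, it also satisfies $r_T\le4H\,\psi_H(\lceil T/\Xi\rceil)$.

(ii) For every randomized algorithm, some system satisfying Assumption 1 with at most $T$ actions has
$$\mathbb E[R_T]\ge\frac{M_T}{4^{H+1}H}.$$
Moreover, some such system with $2HT+2$ actions has $r_T\ge 4^{-H}\psi_H(2HT+2)$ with probability at least $1/2$.

Thus, for fixed $H$ and polynomially many actions, the minimax value of $B+\mathbb E[R_T]$ is $\tilde\Theta(B+M_T)$.

In the next two theorems, the upper bounds on $R_T$ are deterministic and allow arbitrary, even adaptively chosen, initial states.

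**Theorem 2 (Bandit rates at every horizon for SE and Matérn kernels).** Let $\mathcal X\subset\mathbb R^d$ be compact, and put $\Gamma=H^{d+2}\ln^d(eH)$. Under Assumption 1, Algorithm 1 satisfies the following for all $T\ge2$.

- For the SE kernel, $R_T=O(BH^2\Gamma)$ and $r_T=O\big(BH^2\exp(-c\,(T/\Gamma)^{1/(d+1)})\big)$.
- For the Matérn kernel with any $\nu>0$, $r_T=O\big(BH^2(\Gamma\ln T/T)^{\nu/d}\big)$ and
$$R_T=\begin{cases}O\big(BH^2\,\Gamma^{\nu/d}\,T^{(d-\nu)/d}\ln^{\nu/d}T\big)&\text{if } d>\nu,\\ O(BH^2\Gamma\ln^2T)&\text{if } d=\nu,\\ O(BH^2\Gamma)&\text{if } d<\nu.\end{cases}$$

The constant $c>0$ and the implied constants depend only on $d,\ell,\nu$ and the diameter of $\mathcal X$.

If $\mathcal X$ has an interior point, disjoint bumps give $\psi_H(n)\ge\psi_1(n)=\Omega(Bn^{-\nu/d})$ for the Matérn kernel (Bull, 2011). By Theorem 1(ii), the Matérn rates are therefore optimal in $T$ up to logarithms.

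**Theorem 3 (Exact exponent under an information gain bound).** Fix $B$, $H$ and $p>0$, and let
$$p_H=p\Big(\frac{2p}{2p+1}\Big)^{H-1}.$$

(i) Suppose that, for a constant $C_0$,
$$\gamma_n(\lambda^2)\le C_0\,(n/\lambda^2)^{1/(2p+1)}\qquad(n\ge1,\ 0<\lambda\le1).\tag{4}$$
Under Assumption 1, Algorithm 1 has $r_T=O(T^{-p_H})$. Its cumulative regret is $O(T^{1-p_H})$, $O(\ln T)$ or $O(1)$ according as $p_H<1$, $p_H=1$ or $p_H>1$.

(ii) There is a continuous kernel on a compact subset of $\mathbb R$ that satisfies (4) and for which every algorithm has worst-case $\mathbb E[r_T]=\Omega(T^{-p_H})$ and $\mathbb E[R_T]=\Omega(T^{1-p_H})$. The kernel does not depend on $H$ or $T$.

The implied constants depend on $B,H,p$ and $C_0$.

For example, take $p=2$. The Matérn kernel with $\nu=2d$ has bounded regret at every horizon. The kernel in Theorem 3(ii) has bounded regret only for $H\le4$, and its regret exponent tends to $1$ as $H$ grows.

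**Proof sketch.** The next lemma reduces the analysis of Algorithm 1 to the sequential width.

**Lemma 4 (General upper bound for Algorithm 1).** Under Assumption 1, for every $n\ge1$, at most $H(n-1)$ episodes have regret above $2H\overline\psi_H(n)$. Consequently,
$$R_T\le2H\sum_{t=1}^T\overline\psi_H(\lceil t/H\rceil),\qquad r_T\le2H\,\overline\psi_H(\lceil T/H\rceil).\tag{5}$$

Theorem 2 then follows from the fact that SE and Matérn kernels hardly amplify the tolerance.

**Lemma 5 (Sequential width for SE and Matérn kernels).** In the setting of Theorem 2, let $\Lambda=H^{d+1}\ln^d(eH)$. For all $n\ge1$ and $\delta\ge0$,
$$\overline\Psi_n(\delta)\le(1+1/H)\,\delta+CB\,\zeta(n/\Lambda).$$
Here $\zeta(v)=\exp(-cv^{1/(d+1)})$ for SE, and $\zeta(v)=\big(\ln(e+v)/(1+v)\big)^{\nu/d}$ for Matérn. The constants depend only on $d,\ell,\nu$ and the diameter of $\mathcal X$.

Theorem 1(i) needs a different algorithm, because $\Psi_n$ controls randomly ordered inputs and not arbitrary sequences. Algorithm 2 uses determinism to return to states it has seen, and it explores new states in random order. Theorem 1(ii) hides the interpolation errors of each step inside the optimal values of the next step. Section 3.1 proves Lemma 4 and Theorem 1(ii). The remaining proofs are in Appendix A.

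**Relation to the existing research in the noise-free setting.** The minimum posterior standard deviation bounded in Lemma 3 of Iwazaki (2025) is, in the worst case, $\overline\Psi_n(0)/B$. Bandits depend on the width only at $\delta=0$, whereas RL also depends on its growth in $\delta$. Theorem 3 shows exactly how much of that growth MIG can control.

**Generality of Theorem 1.** The proof uses only that the RKHS ball is convex, symmetric and uniformly bounded by $B$. It therefore applies to every such function class. Also, (2) implies that $\Psi_n(\delta)/\delta$ is nonincreasing. Whenever $\psi_1(n)>0$, it follows that
$$\psi_2(n)\le\psi_H(n)\le\psi_1(n)\big(\psi_2(n)/\psi_1(n)\big)^{H-1}\qquad(H\ge2).$$
So if $\psi_2$ matches the bandit width $\psi_1$ up to logarithms, then so does $\psi_H$ for every fixed $H$.

### 3.1 Proofs of Lemma 4 and the Lower Bound

**Proof of Lemma 4.** Suppose that all intervals recorded before episode $t$ contain the true values. By (3) and the action rule,
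$$\underline Q_h^t(s_h^t,a_h^t)\le Q_h^*(s_h^t,a_h^t)\le V_h^*(s_h^t)\le\overline Q_h^t(s_h^t,a_h^t).$$
Hence the intervals recorded in episode $t$ also contain the true values. By induction this holds for all $t$.

Let $2\omega_h^t$ be the difference between the two outer terms, with $\omega_{H+1}^t=0$. The gap at step $h$ is at most $2\omega_h^t$, and the interval recorded at step $h$ has length $2\omega^t_{h+1}$.

Put $\epsilon_h=\overline\psi_{H+1-h}(n)$. Fix $h$, and suppose that $n$ episodes $t_1<\dots<t_n$ satisfy
$$\omega_h^t>\epsilon_h\quad\text{and}\quad\omega^t_{h+1}\le\epsilon_{h+1}.\tag{6}$$
Let $x_i$ be the feature visited at step $h$ of episode $t_i$. By (3), for every $i$,
$$w(x_i;(x_j)_{j<i},\epsilon_{h+1})\ge\omega_h^{t_i}>\epsilon_h=\overline\Psi_n(\epsilon_{h+1}).$$
This contradicts the definition of $\overline\Psi_n$. Thus, for each $h$, (6) holds in at most $n-1$ episodes.

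If an episode has $\omega_h^t>\epsilon_h$ for some $h$, the largest such $h$ satisfies (6). All other episodes have regret at most $2\sum_h\epsilon_h\le2H\overline\psi_H(n)$, by (1). Finally, $H(\lceil t/H\rceil-1)<t$, so the $t$-th largest episode regret is at most $2H\overline\psi_H(\lceil t/H\rceil)$. This gives (5). ∎

**Proof of Theorem 1(ii).** Fix $n\ge2$. We may assume $\Psi_n(0)>0$, since otherwise $\psi_H(n)=0$. Define $\delta_H=0$ and $\delta_{h-1}=\Psi_n(\delta_h)/4$. Monotonicity and (2) give
$$\delta_H\le\dots\le\delta_0,\qquad\delta_0\ge4^{-H}\psi_H(n).$$

Since $3\delta_{h-1}<\Psi_n(\delta_h)$, there are points $x_{h,1},\dots,x_{h,n}$ and functions $g_{h,1},\dots,g_{h,n}$ of norm at most $B$ with
$$g_{h,\theta}(x_{h,\theta})=3\delta_{h-1},\qquad|g_{h,\theta}(x_{h,a})|\le\delta_h\quad(a\ne\theta).$$
Equality is obtained by scaling the functions down. Set $v_1\equiv0$ and
$$v_{h+1}(a,\theta)=g_{h,\theta}(x_{h,a})\,\mathbf 1\{a\ne\theta\}.$$
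Then $|v_h|\le\delta_{h-1}$ and $v_{H+1}\equiv0$.

For each $\theta\in[n]$, define a system with $\mathcal S=\mathcal A=[n]$, initial state $1$, and
$$F_h(s,a)=a,\qquad\phi_h(s,a)=x_{h,a},\qquad m_h(s,a)=v_h(s,a)-3\delta_{h-1},$$
$$u_h(s,a)=m_h(s,a)+3\delta_{h-1}\mathbf 1\{a=\theta\}.$$
Only the last term depends on $\theta$.

We claim that $V_h^*(s)=v_h(s,\theta)$. This holds for $h=H+1$. If it holds at step $h+1$, then
$$Q_h^*(s,a)=u_h(s,a)+v_{h+1}(a,\theta)=m_h(s,a)+g_{h,\theta}(x_{h,a}).\tag{7}$$
For $a=\theta$, this equals $v_h(s,\theta)\ge-\delta_{h-1}$. For $a\neq\theta$, it is at most $\delta_{h-1}-3\delta_{h-1}+\delta_h\le-\delta_{h-1}$. The claim follows, and (7) verifies Assumption 1. Since $v_1\equiv0$, every first action other than $\theta$ has gap at least $3\delta_0-\delta_1\ge2\delta_0$.

Draw $\theta$ uniformly and condition on the learner's internal randomness. Until it plays $\theta$, the learner observes the rewards $m_h$, so it follows an action sequence that does not depend on $\theta$. Hence $\theta$ occurs among its first $j$ actions with probability at most $j/n$.

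The first action of episode $t$ is action number $H(t-1)+1$. So each episode $t\le\lceil(n-1)/(2H)\rceil$ has expected regret at least $\delta_0$. For $n\le T$ this gives $\mathbb E[R_T]\ge n\delta_0/(4H)$, and we choose $n$ to attain $M_T$.

For simple regret, take $n=2HT+2$ and count the first action of the returned policy as action number $HT+1$. Then $r_T\ge2\delta_0$ with probability at least $1/2$. Both bounds hold on average over $\theta$, so each holds for some $\theta$. ∎

## 4 Discussion

Several questions remain open.

- **Long horizons.** Theorem 1 is sharp for fixed $H$, but its two sides differ by factors exponential in $H$. Theorem 2 is polynomial in $H$, and we do not know the optimal degree.
- **Changing initial states.** For a general kernel and adversarial initial states, we have a lower bound through $\Psi_n$ and an upper bound through $\overline\Psi_n$. They give the same exponents for the Matérn kernel and for the kernel of Theorem 3(ii). We do not know whether they always do.
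- **Computation.** Each confidence bound is a convex program, but both algorithms also optimize over actions, and Algorithm 2 selects core sets. We make no claim about running time.

## 5 Conclusion

At any fixed horizon, the regret of deterministic RL with $Q^*$ in an RKHS is determined, up to logarithms, by iterating the leave-one-out posterior width. For the SE and Matérn kernels, the iteration preserves the noise-free bandit rates. For other kernels with the same information gain exponent, it can shrink the convergence exponent geometrically with the horizon.

## A Proofs for Section 3

### A.1 Proof of Theorem 1(i)

We first construct core sets by a sampling argument in the style of Clarkson (1995) and Kane et al. (2017).

**Lemma 6 (Core sets).** Let $X$ be a nonempty finite list, $n\ge1$ and $\delta\ge0$. There is a sublist $\mathcal C$ with $|\mathcal C|\le2n\log_2(2|X|)$ and $w(x;\mathcal C,\delta)\le\Psi_n(\delta)$ for all $x\in X$.

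*Proof.* Let $Y$ be the entries that do not yet satisfy the inequality. Draw $2n$ independent uniform samples from $Y$. At most $n-1$ samples have width above $\Psi_n(\delta)$ given the other samples. Indeed, deleting conditioning points only increases widths, so $n$ such samples would contradict the definition of $\Psi_n$.

By exchangeability, the last sample has width above $\Psi_n(\delta)$ with probability less than $1/2$. Hence some $2n-1$ entries, when added to $\mathcal C$, remove more than half of $Y$. Repeat until $Y$ is empty. ∎

**Notation.** Let $J=\lceil\log_2T\rceil$. Let $L$ be the least integer with $L\ge H$ and $2^L\ge2^{J+2}LA$. Then $L\geq J+2$ and $L=O(H+\ln(TA))$. For $0\le i\le J$, put
$$\epsilon_{h,i}=\psi_{H+1-h}(2^i),\qquad e_i=\psi_H(2^i)\ge\epsilon_{h,i}.$$

A *route* $\rho$ to step $h$ is a sequence of decision rules for steps $1,\dots,h-1$. It determines a state $s(\rho)$, which the learner knows once some episode has followed $\rho$. Each route carries a *grade* in $\{0,\dots,J\}$, which will certify that its gaps are small. The grade is also known once the route has been followed.

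Entries of lists of routes carry distinct labels, and an extended route inherits its label together with the extension. All choices other than the shuffles follow fixed deterministic rules, which ignore the shuffled order.

**Algorithm 2.** Call Visit$(1,\mathcal R_0)$, where $\mathcal R_0$ consists of $T$ copies of the empty route, each of grade $J$. Stop after $T$ episodes.

**Solve$(h,\mathcal R,j)$**, for routes that have already been followed:

1. If $h=H+1$, return the interval $\{0\}$ for every route.
2. Set $\mathcal A_{-1}(s)=\mathcal A$ and $\mathcal D_0=\emptyset$. For $i=0,\dots,j$, do the following, skipping (a) and (b) when $i=0$.
   - (a) List the pairs $(\rho,a)$ with $\rho\in\mathcal R$ of grade at least $i-1$ and $a\in\mathcal A_{i-1}(s(\rho))$. Apply Lemma 6 to their features, with $n=2^i$ and $\delta=\epsilon_{h+1,i}$, to obtain $\mathcal C_i$. If there are no pairs, $\mathcal C_i$ is empty. Regard each pair in $\mathcal C_i$ as a route to step $h+1$, of grade $i-1$.
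   - (b) Call Visit$(h+1,\mathcal C_i)$ and then Solve$(h+1,\mathcal C_i,i)$. Shift each returned interval by the observed step-$h$ reward. These records form $\mathcal D_i$.
   - (c) For every state $s$, define
$$\mathcal A_i(s)=\Big\{a\in\mathcal A_{i-1}(s):\overline Q_h(s,a;\mathcal D_i)\ge\max_{a'\in\mathcal A_{i-1}(s)}\underline Q_h(s,a';\mathcal D_i)\Big\}.$$
3. For each $\rho\in\mathcal R$, with $s=s(\rho)$, return the interval
$$\Big[\max_{a\in\mathcal A_{j-1}(s)}\underline Q_h(s,a;\mathcal D_j),\ \max_{a\in\mathcal A_{j-1}(s)}\overline Q_h(s,a;\mathcal D_j)\Big].$$
Also return a decision rule $\pi$ with $\pi(s)\in\mathcal A_j(s)$ for all $s\in\mathcal S$.

Within a call of Solve, say that a state $s$ is *$i$-covered* if
$$\overline Q_h(s,a;\mathcal D_i)-\underline Q_h(s,a;\mathcal D_i)\le2\epsilon_{h,i}\quad\text{for all }a\in\mathcal A_{i-1}(s).$$
Every state is $0$-covered, because $\Psi_1(\delta)=B\sup_x\sqrt{k(x,x)}$.

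**Visit$(h,\mathcal R)$:**

1. If $h=H+1$, play each route once and return.
2. Shuffle $\mathcal R$ uniformly. Split it into consecutive batches $\mathcal B_0,\mathcal B_1,\dots$ of sizes $1,2,4,\dots$, where the last may be incomplete.
3. For each batch $\mathcal B_b$ in order:
   - (a) Call Solve$(h,\mathcal B_0\cup\dots\cup\mathcal B_{b-1},\min\{b,J\})$ and obtain a rule $\pi$.
   - (b) Extend each $\rho\in\mathcal B_b$ by $\pi$. The new grade is the minimum of the old grade and the largest $i\le\min\{b,J\}$ for which $s(\rho)$ is $i$-covered.
   - (c) Call Visit$(h+1,\cdot)$ on the extended routes.

We analyze the recursion as if it ran to completion. It then plays at least $T$ episodes, and the actual run consists of the first $T$.

**Step 1: correctness.** We show by backward induction on $h$ that the intervals returned by Solve$(h,\mathcal R,j)$ contain $V_h^*(s(\rho))$, and that they have length at most $2\epsilon_{h,j}$ for routes of grade at least $j-1$. This is clear for $h=H+1$.

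Assume it for $h+1$. Then the records in $\mathcal D_i$ contain the true values and have length at most $2\epsilon_{h+1,i}$. By (3), an optimal action is never removed from any $\mathcal A_i(s)$. By (3) and Lemma 6,
$$s(\rho)\text{ is $i$-covered for every }\rho\in\mathcal R\text{ of grade at least }i-1.\tag{8}$$
These two facts complete the induction.

Suppose $s$ is $i$-covered, $a\in\mathcal A_i(s)$, and $a^*$ is optimal at $s$. With bounds formed from $\mathcal D_i$,
$$Q_h^*(s,a)\ge\overline Q_h(s,a)-2\epsilon_{h,i}\ge\underline Q_h(s,a^*)-2\epsilon_{h,i}\ge V_h^*(s)-4\epsilon_{h,i}.$$
Together with (8), this shows that both ways of extending routes preserve the following invariant: every action on a route of grade $i$ has gap at most $4e_i$. An episode of grade $i$ therefore has regret at most $4He_i$.

We record one more property. For a fixed system, the output of Solve is a deterministic function of its arguments. From its calls to Visit it uses only true rewards and successor states, and these do not depend on the shuffles.

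**Step 2: sizes.** By induction, every list of routes has at most $2^{J+1}L$ entries. Indeed, such a list gives at most $2^{L-1}$ route–action pairs, and then Lemma 6 gives $|\mathcal C_i|\le2^{i+1}L$. In particular, each Visit has at most $L$ batches.

A Visit makes at most $L$ calls at its own level, all to Solve. Every call makes at most $2L$ calls at the next level. Thus level $h$ has at most $(2L)^{2h-1}$ calls, and levels $1,\dots,H$ together have at most $(2L)^{2H}$.

**Step 3: few routes lose their grade.** Fix a call Visit$(h,\mathcal R)$ with $h\le H$, and condition on the history before its shuffle. The states and grades of its routes are then fixed, though possibly unknown to the learner. Fix a batch index $b$ and $i\in[J]$, and let $z=2^{i+4}L^2$.

We claim that, except with probability $2^{-8L^2}$, at most $z$ routes in $\mathcal B_b$ drop from grade at least $i$ to grade below $i$. If $b<i$, this follows from $|\mathcal B_b|\le2^b$. For $b\ge i$ we use sample compression (Littlestone and Warmuth, 1986).

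Let $Z\subset\mathcal R$ consist of the routes of grade at least $i$ whose states are not $i$-covered in the Solve call for batch $b$. Only routes in $Z$ can drop. By (8), $Z$ avoids all earlier batches. By the determinism noted in Step 1, $Z$ is determined by $(\mathcal C_1,\dots,\mathcal C_i)$. The number of possible such sequences is at most
$$\prod_{i'=1}^{i}(|\mathcal R|A+1)^{2^{i'+1}L}\le2^{2^{i+2}L^2}.$$

Fix one possible set $Z$, and condition on the unordered set $Y=\mathcal B_0\cup\dots\cup\mathcal B_b$. Since $b\ge1$, the batch $\mathcal B_b$ is a uniformly random subset containing at most $2/3$ of $Y$. If $|Z\cap Y|\ge z$, the probability that $Z\cap Y\subset\mathcal B_b$ is at most $(2/3)^z\le2^{-z/2}$. A union bound over $Z$ gives $2^{-2^{i+2}L^2}\le2^{-8L^2}$, as claimed.

There are at most $(2L)^{2H}L^2\le2^{4L^2}$ choices of call, $b$ and $i$. So the claim holds for all of them on an event $E$ of probability at least $1-2^{-4L^2}\ge1-1/T$.

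**Step 4: counting episodes.** Trace an episode backward through consecutive Visit-to-Visit calls. It originates either from an entry of $\mathcal R_0$ or from an entry of some core set $\mathcal C_{i'}$. Conversely, each entry passed to Visit produces exactly one episode along such a chain.

An episode of grade below $i$ therefore either originates from a core set with $i'\le i$, or has dropped below grade $i$ along its chain. Each Solve call accounts for at most $2^{i+2}L$ episodes of the first kind. On $E$, each Visit call accounts for at most $2^{i+4}L^3$ of the second kind. Thus, on $E$, for every $i\in[J]$,
$$\#\{\text{episodes of grade below }i\}\le W2^i,\qquad W=(2L)^{2H+4}.\tag{9}$$

Now group the first $T$ episodes by grade. We have $e_0\le B$, $2^ie_i\le M_T$ for $1\le i<J$, and $Te_J\le M_T$. Hence, on $E$,
$$R_T\le4H\Big(\sum_{i=0}^{J-1}W2^{i+1}e_i+Te_J\Big)\le12HLW(B+M_T).$$
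Since $R_T\le4HBT$ always, it follows that
$$\mathbb E[R_T]\le16HLW(B+M_T)\le(2L)^{2H+8}(B+M_T).$$

For simple regret, suppose $T>2W$, and take the largest $i$ with $W2^i<T$. Then $i\in[J]$ and $2^i\ge T/(2W)$. By (9), on $E$ one of the first $T$ episodes has grade at least $i$, so $r_T\le4H\psi_H(\lceil T/(2W)\rceil)$. If $T\le2W$, the same bound follows from $r_T\le4He_0$. Choosing $C$ so that $\Xi\ge(2L)^{2H+8}$ completes the proof. ∎

### A.2 Proofs of Lemma 5 and Theorem 2

The next lemma combines two known devices: raising polynomials to a power, as in the construction of norming sets (Bloom et al., 2012), and the determinant exchange used for barycentric spanners (Awerbuch and Kleinberg, 2008).

**Lemma 7.** Let $q\ge1$ be an integer, $0<\eta\le1$ and $M\ge1$. Let $y_1,\dots,y_n$ lie in a closed cube $\Omega\subset\mathbb R^d$. Suppose that polynomials $P_1,\dots,P_n$ of degree at most $q$ satisfy
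$$\sup_\Omega|P_i|\le M,\qquad|P_i(y_i)|\ge1+\eta,\qquad|P_i(y_j)|\le1\quad(j<i).$$
Then $n\le C_d\,\eta^{-1}\big(q\eta^{-1}\ln(eq/\eta)\big)^d\ln M$.

*Proof.* Put $y=eq/\eta$ and $l=\lceil c\,\eta^{-1}\ln y\rceil$, where $c=c(d)\ge1$ satisfies $c/4\ge d(2+\ln(2c))$. Then $ql+1\le2cy^2$. Let $D$ be the dimension of the space of polynomials of degree at most $ql$. Since $\ln(1+\eta)\ge\eta/2$,
$$D\le(ql+1)^d\le(1+\eta)^{l/2}.$$

Write $\mathrm{ev}(z)$ for evaluation at $z$, viewed as a vector in the dual space. Choose $z_1,\dots,z_D\in\Omega$ to maximize $|\det(\mathrm{ev}(z_1),\dots,\mathrm{ev}(z_D))|$, and call the maximum $V>0$. We maintain a basis $b_1,\dots,b_D$, initially $b_j=M^{-l}\mathrm{ev}(z_j)$. Its absolute determinant is $M^{-lD}V$.

Before step $i$, each basis vector is either an initial vector or $\mathrm{ev}(y_j)$ for some $j<i$. Each therefore has absolute value at most $1$ on $P_i^l$. Expand $\mathrm{ev}(y_i)=\sum_j\alpha_jb_j$ and apply both sides to $P_i^l$. This gives $\sum_j|\alpha_j|\ge(1+\eta)^l$, so some $|\alpha_j|\ge(1+\eta)^{l/2}$. Replace that $b_j$ by $\mathrm{ev}(y_i)$, which multiplies the absolute determinant by $|\alpha_j|$.

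The absolute determinant never exceeds $V$. Hence $(1+\eta)^{ln/2}\le M^{lD}$, which gives $n\le4\eta^{-1}D\ln M$. ∎

**Proof of Lemma 5.** By scaling, take $B=1$. Every $g$ with $\|g\|_k\le1$ is the restriction to $\mathcal X$ of a function
$$g(x)=\mathrm{Re}\int e^{i\xi\cdot x}\beta(\xi)\,S(d\xi),\qquad\|\beta\|_{L^2(S)}\le1.$$
In particular $|g|\le1$ on $\mathbb R^d$.

Enclose $\mathcal X$ in a cube and split it into $K^d$ equal cells, each of diameter at most $C/K$. On a cell with center $x_0$, replace $e^{i\xi\cdot(x-x_0)}$ by its Taylor polynomial of degree $q$ when $|\xi|\le R$, and by zero otherwise. By Cauchy–Schwarz, the resulting polynomial approximates $g$ on that cell with squared error at most
$$S(|\xi|>R)+\int_{|\xi|\le R}\frac{(C|\xi|/K)^{2q+2}}{((q+1)!)^2}\,S(d\xi).$$

We use the following choices and error bounds $\tau$, with constants $C\geq1$.

- For Matérn, take $q=\lceil\nu\rceil$ and $R=K$. Both terms are $O(K^{-2\nu})$, so $\tau=CK^{-\nu}$.
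- For SE, take $K=1$ and $R=\infty$. The Gaussian moment bound $\int|\xi|^{2q+2}dS\le(Cq)^{q+1}$ gives $\tau=Cq^{-q/4}$.

Suppose $\overline\Psi_n(\delta)>(1+1/H)\delta+3\tau$. Then there are points $x_i$ and functions $g_i$ of norm at most $1$ with $g_i(x_i)>(1+1/H)\delta+3\tau$ and $|g_i(x_j)|\le\delta$ for $j<i$. Approximate $g_i$ on the cell containing $x_i$, and divide the polynomial by $\delta+\tau$. Within each cell, the hypotheses of Lemma 7 hold with $\eta=1/H$ and $M=1+1/\tau$. Summing over cells gives
$$n/\Lambda\le CK^d\,(q\ln(eq))^d\ln(1+1/\tau).\tag{10}$$

The right side is at most $CK^d\ln(eK)$ for Matérn, and at most $C(q\ln(eq))^{d+1}$ for SE. Let $v=n/\Lambda$ exceed a suitable constant. Choose the largest $K$, respectively $q$, for which this bound is below $v$. Then $K\ge c(v/\ln v)^{1/d}$, respectively $q\ln q\ge cv^{1/(d+1)}$. In both cases $\tau\le C\zeta(v)$ and (10) fails, which proves the lemma for such $v$. For smaller $v$, the lemma follows from $\overline\Psi_n\le1$ after enlarging $C$. ∎

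**Proof of Theorem 2.** Iterating Lemma 5 and using $(1+1/H)^H\le e$ gives $\overline\psi_H(n)\le CBH\zeta(n/\Lambda)$. The function $\zeta$ is nonincreasing and $\Gamma=H\Lambda$. Therefore (5) yields
$$r_T\le CBH^2\zeta(T/\Gamma),\qquad R_T\le CBH^2\,\Gamma\int_0^{T/\Gamma}\zeta(v)\,dv.$$
The integral is bounded for SE and for $\nu>d$. It is $O(\ln^2T)$ for $\nu=d$, and $O\big((T/\Gamma)^{1-\nu/d}\ln^{\nu/d}T\big)$ for $\nu<d$. ∎

### A.3 Proof of Theorem 3

Take $B=1$ and write $\kappa=2p/(2p+1)$. We will use the identity
$$p_h=p\kappa^{h-1}=(p+\tfrac12)\kappa^h.\tag{11}$$

The next lemma extends Lemma 4 of Iwazaki (2025) to positive tolerance.

**Lemma 8.** If $1\le t\le n$ and $\gamma_t(\lambda^2)\le t/3$, then $\overline\Psi_n(\delta)\le\lambda+\sqrt t\,\delta$.

*Proof.* Given $x_1,\dots,x_n$, let $k_i=k(x_i,\cdot)$ and $V_i=\lambda^2I+\sum_{j<i}k_j\otimes k_j$. The matrix determinant lemma gives
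$$\tfrac12\sum_{i\le t}\ln\big(1+\langle k_i,V_i^{-1}k_i\rangle\big)\le\gamma_t(\lambda^2)<\tfrac t2\ln2.$$
So $\langle k_i,V_i^{-1}k_i\rangle\le1$ for some $i\le t$. If $\|g\|_k\le1$ and $|g(x_j)|\le\delta$ for $j<i$, Cauchy–Schwarz gives $g(x_i)^2\le\langle g,V_ig\rangle\le\lambda^2+t\delta^2$. ∎

**Proof of (i).** Let $C_1=(3C_0)^{p+1/2}$ and $\lambda=C_1t^{-p}$. If $\lambda\le1$, then (4) gives $\gamma_t(\lambda^2)\le t/3$. If $\lambda>1$, then $\overline\Psi_n\le1<\lambda$. In either case,
$$\overline\Psi_n(\delta)\le C_1t^{-p}+\sqrt t\,\delta\qquad(1\le t\le n).$$
Taking $t=n$ gives $\overline\psi_1(n)\le C_1n^{-p}$. If $\overline\psi_h(n)=O(n^{-p_h})$, take $t=\lceil n^{\kappa^h}\rceil$. By (11), $\overline\psi_{h+1}(n)=O(n^{-p_{h+1}})$. The result follows from (5).

**Proof of (ii).** Let $\mathcal X$ be the middle-thirds Cantor set. Let $\chi_j(x)$ be $-1$ or $1$ according as the $j$-th ternary digit of $x$ is $0$ or $2$. Define
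$$k(x,x')=Z^{-1}\sum_{j\ge1}j^{-(2p+1)}\chi_j(x)\chi_j(x'),\qquad Z=\sum_{j\ge1}j^{-(2p+1)}.$$
This kernel is continuous, and $k(x,x)=1$. Apply Hadamard's determinant inequality in feature space to finite truncations of the series, and pass to the limit. This gives
$$2\gamma_n(\lambda^2)\le\sum_{j\geq 1}\ln\big(1+n\lambda^{-2}j^{-(2p+1)}\big)\le(n/\lambda^2)^{1/(2p+1)}\int_0^\infty\ln\big(1+v^{-(2p+1)}\big)\,dv.$$
The integral is finite, so (4) holds.

We use Weil's bound (Lidl and Niederreiter, 1997, Theorem 5.38). If $N\ge2$ is a power of two and $P\in\mathbb F_N[y]$ has odd degree, then
$$\Big|\sum_{y\in\mathbb F_N}(-1)^{\mathrm{Tr}\,P(y)}\Big|\le(\deg P-1)\sqrt N,$$
where $\mathrm{Tr}$ is the trace to $\mathbb F_2$.

Enumerate the field as $y_1,\dots,y_N$, and fix an integer $s\geq1$. For each of the $N^s$ polynomials $P(y)=\sum_{i=1}^sc_iy^{2i-1}$, choose $x_P\in\mathcal X$ with $\chi_j(x_P)=(-1)^{\mathrm{Tr}\,P(y_j)}$ for all $j\le N$. Put
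$$g_P=\frac{a_N}N\sum_{j\le N}\chi_j(x_P)\chi_j,\qquad a_N=Z^{-1/2}N^{-p}.$$
Then $g_P(x_P)=a_N$ and $\|g_P\|_k^2\le a_N^2N^{-2}Z\sum_{j\le N}j^{2p+1}\le1$. The difference of two distinct such polynomials has odd degree at most $2s-1$. So Weil's bound gives $|g_P(x_{P'})|\le(2s-2)a_N/\sqrt N$ for $P\ne P'$. Therefore
$$\Psi_n\big((2s-2)\,a_N/\sqrt N\big)\ge a_N\qquad\text{whenever } n\le N^s.\tag{12}$$

We now show $\psi_h(n)=\Omega(n^{-p_h})$ for $n\ge2$, by induction on $h$. For $h=1$, apply (12) with $s=1$ and $n\le N<2n$.

For the induction step, take $n^{\kappa^h}\le N<2n^{\kappa^h}$ and $s=\lceil\kappa^{-h}\rceil$, so that $N^s\ge n$. By (11), the tolerance in (12) is $O(n^{-p_h})$. By the induction hypothesis, it is at most $C'\psi_h(n)$ for a constant $C'\ge1$. Monotonicity and (2) then give
$$\psi_{h+1}(n)=\Psi_n(\psi_h(n))\ge a_N/C'=\Omega(n^{-p_{h+1}}).$$
Theorem 1(ii) yields both lower bounds. ∎

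**Remark.** Nonzero prior means are not essential to Theorem 3(ii). The construction in Section 3.1 has $|m_h|\le B$. On $\mathcal X\times[-1,1]$, use the kernel $(k(x,x')+zz')/2$ and the features $(\phi_h,m_h/B)$. The same systems then satisfy Assumption 1 with zero prior mean and norm bound $2B$. The MIG increases by at most $\frac12\ln(1+n/\lambda^2)$, so (4) still holds with a larger constant.
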